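# The price of adaptation for the fractional differencing coefficient of a linear process with four moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iouditsky, Moulines and Soulier (2001) estimated the fractional differencing coefficient of a Gaussian series adaptively, losing a factor $\log n$ in mean square error. They asked for the optimal adaptive rate when the Fourier coefficients of the short-memory log-spectrum have tails of order $Le^{-\beta p^\alpha}$. We answer this question. If $\alpha$ is known, adaptation to $\beta$ and $L$ costs nothing in rate. If $\alpha$ is also unknown, a single estimator has maximal risk asymptotic to $(2/\alpha)(2\beta)^{-1/\alpha}n^{-1}\log^{1/\alpha}(n)\log\log n$ on each class. No estimator that is minimax up to a factor $\log^{o(1)}(n)$ on all the classes does better on any of them. The upper bounds hold for linear processes with i.i.d. innovations and bounded fourth moment. They follow from an oracle inequality in which $\log n$ is replaced by the logarithm of the truncation order, with a leading constant arbitrarily close to the optimal value 2.

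*Keywords:* adaptive estimation; exact constants; fractional differencing; linear processes; oracle inequality

## 1. Introduction

Suppose that we observe $X_1,\dots,X_n$ from the linear process

$$X_t=\sum_{j\in\mathbb Z}a_jZ_{t-j},\qquad Z_t\text{ i.i.d.},\quad EZ_0=0,\quad EZ_0^2=1,\quad EZ_0^4\le\kappa, \tag{1.1}$$

where $(a_j)$ is real and square summable. With $A(\lambda)=\sum_j a_je^{-ij\lambda}$, write its spectral density as

$$f=|A|^2/2\pi=\exp(dg+l^*),\qquad g(x)=-2\log|1-e^{ix}|=2\sum_{j\ge1}\frac{\cos jx}{j}. \tag{1.2}$$

The aim is to estimate $d$ without knowing how regular $l^*$ is. Every centred stationary Gaussian process with a spectral density has the form (1.1), with $\kappa=3$.

Local methods use frequencies near zero. Adaptive versions were studied by Giraitis *et al.* (2000) for Gaussian series, and by Andrews and Sun (2004) and Bardet and Bibi (2012) for linear processes. These results concern finite smoothness and give polynomial rates up to logarithmic factors; the last two are bounds in probability. Faÿ (2010) bounded the mean square error of a non-adaptive log-periodogram estimator for linear processes.

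The broadband (FEXP) method fits a trigonometric polynomial of order $p$ to $l^*$, and has variance of order $p/n$ (Moulines and Soulier 1999). Iouditsky, Moulines and Soulier (2001), hereafter IMS, chose $p$ by the method of Lepski (1990). Their Theorem 4.1 bounds the risk by a multiple of $p\log(n)/n$, where $p$ balances this quantity against the squared bias. It requires the series to be Gaussian and $x\,l^{*\prime}(x)$ to be bounded. Hurvich *et al.* (2002) treated non-stationary series, again assuming Gaussianity for adaptation. When the Fourier coefficients of $l^*$ have tails of order $e^{-\beta p^\alpha}$, the minimax risk is of order $\log^{1/\alpha}(n)/n$, whereas IMS obtained $\log^{1+1/\alpha}(n)/n$ adaptively. They left the optimal adaptive rate open.

Our main result is Theorem 4.1. Given $\varepsilon\in(0,1]$, an integer $\nu\ge1$ and a bound on $|d|$, we construct an estimator such that, for all $\nu\le p\le n/\log^{24}(n)$,

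$$E(\tilde d-d)^2\le 2e^{17\varepsilon}\,\frac pn\log\frac p\nu+C\Big(\frac pn+b_{p,n}^2\Big). \tag{1.3}$$

Here $b_{p,n}$ is the error of approximating $l^*$ by a bounded trigonometric polynomial of degree $p$ on an interval of length $O(\log(n)/p)$ around zero. The process need only satisfy (1.1), with bounded variance.

The parameter $\nu$ sets the risk at white noise, which is $O(\nu/n)$. Section 2 shows that, once this risk is fixed, (1.3) has the optimal order on the classes of IMS, under their first assumption on the tails. It also shows that the constant 2 is optimal for tails that decay rapidly. The open question is settled in Theorem 4.2.

Several ideas come from earlier work. In Gaussian white noise, sharp pointwise adaptation to infinitely differentiable signals, including the iterated-logarithm loss, goes back to Lepski and Levit (1998). Efromovich (1998) showed that adaptation to analytic functions loses the sharp constant. Our lower bound applies the two-point argument of Lepski (1990) and Brown and Low (1996) to the least favourable family of IMS. Our selection rule is a successive-projection form of Lepski's method, in the spirit of Juditsky (1997). The new ingredients are a localized, nearly efficient version of the FEXP weights and a deviation bound with the Gaussian constant under four moments.

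Section 2 gives the lower bounds, Section 3 the estimators of fixed order, and Section 4 the adaptive results. Sections 5–7 contain the remaining proofs. Functions of frequency are $2\pi$-periodic, and unmarked integrals are over $[-\pi,\pi]$.

## 2. Lower bounds

We use the classes of IMS. Put $e_0=(2\pi)^{-1/2}$ and $e_j(x)=\pi^{-1/2}\cos jx$. Let $w$ be a positive sequence, non-increasing with limit zero, and let $0<\delta<1/2$. The class $\mathcal F(w,\delta)$ consists of the densities (1.2) with $|d|<\delta$ and $l^*=\sum_j l_je_j$, where

$$\sum_{j\ge p}|l_j|\le2\sqrt\pi\,w(p)\qquad(p\ge0).$$

Let $\mathcal R_G(\hat d;w,\delta)$ be the supremum of $E(\hat d-d)^2$ over centred Gaussian processes with $f\in\mathcal F(w,\delta)$. Let $\mathcal R_\kappa(\hat d;w,\delta)$ be the supremum over all processes (1.1) with $f\in\mathcal F(w,\delta)$. Thus $\mathcal R_G\le\mathcal R_\kappa$ for $\kappa\ge3$. We write $E_0$ for expectation under Gaussian white noise with $f=1$, which belongs to every class.

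The first of our two assumptions is Assumption 1 of IMS. The second is needed only for exact constants.

**Assumption 1.** There is $\tau<\infty$ such that $w(p)\sum_{j=q}^{p-1}j^{-1}\le\tau w(q)$ for all $1\le q<p$.

**Assumption 2.** For every $\lambda>1$, $w(\lceil\lambda p\rceil)/w(p)\to0$ as $p\to\infty$.

For an integer $\nu\ge1$, define

$$p_n^*=\min\Big\{p\in\mathbb N:\ p\ge\nu,\ w(p)^2\le\frac pn\log\frac{ep}\nu\Big\},\qquad \psi_n(w,\nu)=\frac{p_n^*}n\log\frac{ep_n^*}\nu .$$

**Theorem 2.1.** *Let $w$ satisfy Assumption 1, and let $E_0\hat d_n^2\le\nu/n$, where $\nu=\nu_n$.*

(i) *There is $c=c(w,\delta)>0$ such that $\mathcal R_G(\hat d_n;w,\delta)+\nu/n\ge c\,\psi_n(w,\nu)$.*

(ii) *If Assumption 2 also holds and $p_n^*/\nu\to\infty$, then $\liminf_n\mathcal R_G(\hat d_n;w,\delta)/\psi_n(w,\nu)\ge2$.*

The proof uses the densities $f_{\theta,p}=\exp(\theta g_p)$, where $g_p(x)=2\sum_{j\ge p}j^{-1}\cos jx$. The following lemma is proved in Section 5.

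**Lemma 2.1.** *For $\gamma\in(0,2)$ and $\eta\in(0,1)$ there are $A_0\ge2$ and $\theta_0>0$ with the following property. Suppose that $E_0\hat d_n^2\le\nu/n$, that $p\ge A_0\nu$, and that*

$$\theta:=\{\gamma(p/n)\log(p/\nu)\}^{1/2}\le\theta_0.$$

*Then $E(\hat d_n-\theta)^2\ge(1-\eta)^3\theta^2$ under the Gaussian law with spectral density $f_{\theta,p}$.*

**Proof of Theorem 2.1.** The density $f_{\theta,p}$ has $d=\theta$ and $l^*=-2\theta\sum_{1\le j<p}j^{-1}\cos jx$. By Assumption 1, it belongs to $\mathcal F(w,\delta)$ when $0<\theta<\delta$ and $\theta\le w(p)/\tau$.

(i) Take $\gamma=\min(1,\tau^{-2})$, $\eta=1/2$ and $p=p_n^*-1$. Enlarge $A_0$ so that $w(\lceil A_0\rceil)<\min(\theta_0,\delta)$. If $p<A_0\nu$, then $\psi_n\le C\nu/n$ and there is nothing to prove. Otherwise the minimality of $p_n^*$ gives $\theta\le\sqrt\gamma\,w(p)$. So $f_{\theta,p}$ is in the class, Lemma 2.1 applies, and $\theta^2\ge c\psi_n$.

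(ii) Take $\gamma=2-\eta$ and $p=\lfloor(1-\eta)p_n^*\rfloor$. By minimality and Assumption 2,

$$\theta^2\le2w(p_n^*-1)^2=o(w(p)^2).$$

For large $n$, therefore, $f_{\theta,p}$ is in the class and Lemma 2.1 applies. Since $\theta^2\sim(2-\eta)(1-\eta)\psi_n$, the result follows on letting $\eta\to0$. □

**Example 2.1.** Let $w_{\alpha,\beta,L}(p)=Le^{-\beta p^\alpha}$ with $\alpha,\beta,L>0$. Assumption 2 is clear. Assumption 1 follows from $\sum_{j=q}^{p-1}j^{-1}\le2\log(p/q)$ and $p^\alpha-q^\alpha\ge\alpha\log(p/q)$.

Let $\alpha<\alpha_0\le\infty$, with $1/\infty=0$, and let $\nu=\log^{1/\alpha_0+o(1)}(n)$. Then $p_n^*\sim(\log(n)/2\beta)^{1/\alpha}$, and hence

$$2\psi_n\sim\Psi_n(\alpha,\beta):=2\Big(\frac1\alpha-\frac1{\alpha_0}\Big)(2\beta)^{-1/\alpha}\,\frac{\log^{1/\alpha}(n)\log\log n}{n}. \tag{2.1}$$

## 3. Upper bounds: a localized FEXP estimator

Fix $\varepsilon\in(0,1]$ and a known bound $D\ge1/2$ on $|d|$. The FEXP estimator integrates a log-periodogram against a multiple of $g_p$. We replace this weight by one that is integrable uniformly in $p$, vanishes near the pole and is concentrated at low frequencies.

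**Lemma 3.1.** *There are positive constants $a_*,\Lambda,C,n_\varepsilon$ and $p_\varepsilon\ge1$, depending only on $\varepsilon$, such that for $n\ge n_\varepsilon$ and real $p\in[p_\varepsilon,n]$ there is an even function $K=K_{p,n}$ with the following properties.*

(i) *$K(x)=0$ unless $a_*/p\le|x|\le(\Lambda-1)\log(n)/p$. Moreover $\|K\|_1\le C$ and $\|K\|_\infty\le Cp$.*

(ii) *$\int Kg=1$, and $|\int KT|\le Cn^{-2}\|T\|_\infty$ for every trigonometric polynomial $T$ of degree at most $p$.*

(iii) *$4\pi\int K^2\le(1+\varepsilon)p$.*

We apply $K$ to an overlapping-segment spectral estimate (Welch 1967) with a Kolmogorov taper. Put

$$m=\lceil(D+2)\log n\rceil,\qquad r=\lceil p^{2/3}n^{1/3}\rceil,\qquad q=mr,\qquad N=n-q+1.$$

Let $H(\lambda)=\sum_{s=0}^{q-1}h_se^{is\lambda}$ be the positive multiple of $(\sum_{s=0}^{r-1}e^{is\lambda})^m$ for which $\sum_s h_s^2=1$. Define

$$\hat f(x)=\frac1{2\pi N}\sum_{t=1}^N\Big|\sum_{s=0}^{q-1}h_sX_{t+s}e^{isx}\Big|^2,\qquad \hat d_p=\int K(x)\log\{\hat f(x)\vee n^{-2D-1}\}\,dx.$$

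For $M>0$, let $\mathcal P(\kappa,M)$ be the set of processes (1.1)–(1.2) with $|d|\le D$ and $EX_0^2\le M$. The function $l^*$ may be unbounded or infinite away from zero. Set $\bar p_n=\lfloor n/\log^{24}(n)\rfloor$ and

$$b_{p,n}=\min_T\ \sup\{|l^*(x)-T(x)|:\ |x|\le\pi\wedge(\Lambda\log(n)/p)\}. \tag{3.1}$$

The minimum is over real trigonometric polynomials of degree at most $p$ with $\|T\|_\infty\le M$. Note that $b_{p,n}$ is non-increasing in $p$.

From now on, unless stated otherwise, constants $C$ and the phrase "for large $n$" depend only on $(\varepsilon,D,\kappa,M)$.

**Proposition 3.1.** *Let $n$ be large, $X\in\mathcal P(\kappa,M)$, $p_\varepsilon\le p\le2p_\varepsilon\bar p_n$ and $b_{p,n}\le\varepsilon$. Put $\sigma^2=e^{8\varepsilon}p/n$. Then*

$$|\hat d_p-d|\le Cb_{p,n}+2\varepsilon\sigma+|\xi|+V+R, \tag{3.2}$$

*where $V,R\ge0$ and*

$$E\xi^{2k}\le C(2k\sigma^2/e)^k\quad\text{for integers }1\le k\le3\log n, \tag{3.3}$$

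$$ER^2\le C/(n\log n),\qquad EV^2\le C/n. \tag{3.4}$$

*Moreover, with $\zeta=Z_0^2-1$, for all $t>0$,*

$$t^2P(V>t)\le\frac Cn\Big\{E\Big[\zeta^2\min\Big(\frac{nt}{|\zeta|},\frac{\zeta^2}{n^2t^2}\Big)\Big]+\frac1{nt^2}\Big\}. \tag{3.5}$$

The term $\xi$ has Gaussian-type moments, with a variance parameter that is free of $\kappa$. The heavy tails affect only $V$ and $R$. Both results are proved in Section 6.

## 4. Adaptive estimation

Fix an integer $1\le\nu\le\bar p_n$. Consider the orders $p_j=p_\varepsilon\nu(1+\varepsilon)^j$, $0\le j\le J$, where $J$ is the first index with $p_J\ge\bar p_n$. Define

$$\sigma_j^2=e^{8\varepsilon}\frac{p_j}n,\qquad k_j=\Big\lceil(1+\varepsilon)\log\frac{ep_j}\nu\Big\rceil,\qquad u_j=\sqrt{2k_j}\,\sigma_j,\qquad z_j=(1+3\varepsilon)u_j .$$

Start from $0$ and project successively onto the intervals $[\hat d_{p_j}-z_j,\hat d_{p_j}+z_j]$, for $j=0,\dots,J$. Finally project onto $[-D,D]$, and call the result $\tilde d_{n,\nu}$. For the finitely many $n$ for which some $\hat d_{p_j}$ is undefined, put $\tilde d_{n,\nu}=0$. This estimator depends on $\varepsilon$, $D$ and $\nu$, but not on $\kappa$ or $M$.

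**Theorem 4.1.** *There is $C=C(\varepsilon,D,\kappa,M)$ such that, for all $n\ge3$, all $X\in\mathcal P(\kappa,M)$ and all $1\le\nu\le p\le\bar p_n$,*

$$E(\tilde d_{n,\nu}-d)^2\le2e^{17\varepsilon}\,\frac pn\log\frac p\nu+C\Big(\frac pn+b_{p,n}^2\Big).$$

For example, if $l^*$ is a trigonometric polynomial and $\nu=1$, the risk is $O(1/n)$, compared with $O(\log(n)/n)$ in IMS. On the classes of Section 2, the bound matches Theorem 2.1.

**Corollary 4.1.** *Let $w$ satisfy Assumption 1 and let $1\le\nu=\nu_n\le\bar p_n$. Then*

$$\mathcal R_\kappa(\tilde d_{n,\nu};w,\delta)\le C\psi_n(w,\nu),\qquad C=C(\varepsilon,D,\kappa,w,\delta).$$

*If Assumption 2 also holds and $p_n^*/\nu\to\infty$, then $\limsup_n\mathcal R_\kappa(\tilde d_{n,\nu};w,\delta)/\psi_n(w,\nu)\le2e^{17\varepsilon}$.*

Consequently, up to constants, every estimator is dominated by a member of our family on all these classes at once.

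**Corollary 4.2.** *For any estimators $\hat d_n$ there is a sequence $\nu_n$ such that, for every $w$ satisfying Assumption 1, every $\delta$ and $\kappa$, and all $n\ge n_0(w,\delta)$,*

$$\mathcal R_\kappa(\tilde d_{n,\nu_n};w,\delta)\le C(\varepsilon,D,\kappa,w,\delta)\,\mathcal R_G(\hat d_n;w,\delta).$$

We now answer the question of IMS.

**Theorem 4.2.** *Fix $\alpha_0\in(0,\infty]$ and define $\Psi_n$ by (2.1). The following hold for all $0<\alpha<\alpha_0$, $\beta,L>0$, $0<\delta<1/2$ and $\kappa\ge3$.*

(i) *Any estimator satisfying*

$$E_0\hat d_n^2\le n^{-1}\log^{1/\alpha_0+o(1)}(n) \tag{4.1}$$

*has $\liminf_n\mathcal R_G(\hat d_n;w_{\alpha,\beta,L},\delta)/\Psi_n(\alpha,\beta)\ge1$.*

(ii) *There is an estimator $d_n^*$, depending only on $\alpha_0$, that satisfies (4.1) and*

$$\lim_n\mathcal R_\kappa(d_n^*;w_{\alpha,\beta,L},\delta)/\Psi_n(\alpha,\beta)=1.$$

(iii) *If $\alpha_0<\infty$ and $\nu=\lceil\log^{1/\alpha_0}(n)\rceil$, then*

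$$\mathcal R_\kappa(\tilde d_{n,\nu};w_{\alpha_0,\beta,L},\delta)=O(\log^{1/\alpha_0}(n)/n),\qquad \limsup_n\frac{\mathcal R_\kappa(\tilde d_{n,\nu};w_{\alpha,\beta,L},\delta)}{\Psi_n(\alpha,\beta)}\le e^{17\varepsilon}.$$

For finite $\alpha_0$, condition (4.1) holds for any estimator that is minimax up to a factor $\log^{o(1)}(n)$ on one class with exponent $\alpha_0$. For $\alpha_0=\infty$, it holds for any estimator with that property on all the classes. So the minimax rate can be attained at any one value of $\alpha$, for all $\beta$ and $L$ at once, but never at two values. The price at every smaller $\alpha$ is of order exactly $\log\log n$.

**Example 4.1** *Regularity near zero only.* Let $0<\alpha\le1$ and $0<x_0<\pi$. Suppose that $X\in\mathcal P(\kappa,M)$, with $M\ge3L$, and that

$$|l^{*(i)}(x)|\le L^{i+1}(i!)^{1/\alpha}\qquad(i\ge0,\ |x|\le x_0).$$

Put $k=\lceil\log n\rceil$. We use an Ehrenpreis cut-off: let $\chi$ be the indicator of $[-3x_0/4,3x_0/4]$ convolved with $k$ centred uniform densities of width $x_0/2k$. Then $\chi=1$ on $[-x_0/2,x_0/2]$, $\chi=0$ outside $[-x_0,x_0]$, and $\|\chi^{(i)}\|_\infty\le(4k/x_0)^i$ for $i\le k$. By Leibniz's rule,

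$$\|(\chi l^*)^{(k)}\|_\infty\le L(C_1k^{1/\alpha})^k,\qquad C_1=L+4/x_0.$$

Favard's inequality states that a periodic function $u$ is uniformly within $(\pi/2)p^{-k}\|u^{(k)}\|_\infty$ of a trigonometric polynomial of degree less than the integer $p$. Hence $b_{p,n}\le2L/n$ once $p\ge\max(eC_1k^{1/\alpha},2\Lambda\log(n)/x_0)$.

With $\nu=\lceil\log n\rceil$, Theorem 4.1 gives risk $O(\log(n)/n)$ for $\alpha=1$, and $O(\log^{1/\alpha}(n)\log\log(n)/n)$ for $\alpha<1$. Seasonal poles and zeros outside $[-x_0,x_0]$ do not affect these rates.

**Remarks.** (i) Differencing $k$ times replaces $d$ by $d-k$ and leaves $l^*$ unchanged. Applied to differenced data, Theorem 4.1 therefore covers unknown means, polynomial trends and non-stationary values of $d$.

(ii) The results are of an asymptotic nature, and $C$ is not explicit. We claim no exact constant for polynomially decaying $w$. IMS allow orders up to about $n/\log^4(n)$, a wider range than ours; under Assumption 1 this makes no difference.

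**Proof of Theorem 4.1.** Write $b=b_{p,n}$. The loss is at most $4D^2$, so we may assume that $n$ is large and $b\le\varepsilon$. Let $j_*$ be the first index with $p_{j_*}\ge p$. Proposition 3.1 applies to every $j\ge j_*$; denote its variables by $\xi_j,V_j,R_j$. Note that $J\le C\log n$, $k_j\le3\log n$ and $\sqrt{1+\varepsilon}\le u_{j+1}/u_j\le C$.

The projection of a point $y$ onto an interval lies between $y$ and the projection of $d$. Its distance from $d$ is therefore at most the larger of $|y-d|$ and the distance from $d$ to the interval. By induction, for every $i\le J$,

$$|\tilde d_{n,\nu}-d|\le\max\Big\{z_i+|\hat d_{p_i}-d|,\ \max_{j>i}(|\hat d_{p_j}-d|-z_j)_+\Big\}. \tag{4.2}$$

Put $\Xi=Cb+\max_{j\ge j_*}\{(|\xi_j|-u_j)_++R_j\}$. By (3.2),

$$|\hat d_{p_j}-d|\le z_j+\Xi+(V_j-\varepsilon u_j)\qquad(j\ge j_*). \tag{4.3}$$

By (3.3),

$$E(|\xi_j|-u_j)_+^2\le u_j^{2-2k_j}E\xi_j^{2k_j}\le Cu_j^2e^{-k_j}\le C\frac\nu n\,k_j(p_j/\nu)^{-\varepsilon}.$$

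Summing over $j$ and using (3.4) gives $E\Xi^2\le C(b^2+\nu/n)$.

Let $\mathcal B=\{j\ge j_*:V_j>\varepsilon u_j\}$. We combine (4.2) and (4.3) in three cases.

- If $\mathcal B$ is empty, take $i=j_*$. The error is at most $z_{j_*}+|\hat d_{p_{j_*}}-d|+\Xi$.
- If $\max\mathcal B=j<J$, take $i=j+1$. The error is at most $2z_{j+1}+\Xi\le Cu_j+\Xi$.
- If $J\in\mathcal B$, take $i=J$. The error is at most $2z_J+\Xi+V_J$.

In every case, with $\max\emptyset=0$,

$$|\tilde d_{n,\nu}-d|\le z_{j_*}+|\hat d_{p_{j_*}}-d|+\Xi+V_J+C\max_{j\in\mathcal B}u_j. \tag{4.4}$$

Apply (3.5) with $t_j=\varepsilon u_j$. These numbers grow at least geometrically, and $nt_0^2\ge\varepsilon^2$. Hence $\sum_j1/(nt_j^2)\le C$, and

$$\sum_j\min(nt_j/y,\ y^2/n^2t_j^2)\le C\qquad\text{uniformly in }y>0.$$

Since $E\zeta^2\le\kappa$, we obtain

$$E\max_{j\in\mathcal B}u_j^2\le\sum_{j\ge j_*}u_j^2P(V_j>\varepsilon u_j)\le C/n.$$

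Proposition 3.1 also gives $E(\hat d_{p_{j_*}}-d)^2\le C(b^2+p/n)$. Thus (4.4) yields

$$\{E(\tilde d_{n,\nu}-d)^2\}^{1/2}\le z_{j_*}+C(b+\sqrt{p/n}).$$

If $j_*=0$, then $z_{j_*}^2\le C\nu/n$. Otherwise $p_{j_*}\le(1+\varepsilon)p$, and $z_{j_*}^2\le2e^{16\varepsilon}(p/n)\log(p/\nu)+Cp/n$. The inequality $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$ completes the proof. □

**Proof of Corollary 4.1.** On $\mathcal F(w,\delta)$ the variance is bounded. Truncating the Fourier series of $l^*$ shows that, for a suitable $M=M(w,\delta)$,

$$b_{p,n}\le2w(p)\qquad\text{for integer }p. \tag{4.5}$$

Assumption 1 gives $w(p)\log(p/q)\le\tau w(q)$. Iterating this shows that $w(p)\le Cp^{-c}$ for some $c>0$. By minimality, either $p_n^*=\nu$ or $p_n^*\le Cn^{1/(1+2c)}$. So Theorem 4.1 applies with $p=p_n^*$ for large $n$. This proves the first claim, since bounded $n$ is covered by $\psi_n\ge1/n$.

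For the second claim, take $p=\lceil(1+\eta)p_n^*\rceil$. Then $w(p)^2=o(\psi_n)$ by Assumption 2, and $p/n=o(\psi_n)$. Apply Theorem 4.1 and let $\eta\to0$. □

**Proof of Corollary 4.2.** Let $\nu'=1\vee\lceil nE_0\hat d_n^2\rceil$ and $\nu_n=\nu'\wedge\bar p_n$. We first check that $\mathcal R_G(\hat d_n;w,\delta)\ge c\nu'/n$ for large $n$. If $\nu'\ge2$, this follows from the risk at white noise. If $\nu'=1$, it follows from Lemma 2.1 with $\gamma=1$, $\eta=1/2$ and $p=\lceil A_0\rceil$.

If $\nu_n=\nu'$, Theorem 2.1(i) now gives $\mathcal R_G\ge c\psi_n(w,\nu_n)$. If $\nu_n<\nu'$, the same bound holds, because $\psi_n(w,\bar p_n)=\bar p_n/n$ for large $n$. Apply Corollary 4.1. □

**Proof of Theorem 4.2.** Part (i) follows from Theorem 2.1(ii) and (2.1), with $\nu=\lceil\max(nE_0\hat d_n^2,\log^{1/\alpha_0}(n))\rceil$.

For the upper bounds, let $\nu=\lceil\log^{1/\alpha_0}(n)\rceil$. On the class with parameters $(\alpha,\beta,L)$, use

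$$p=\nu\vee\lceil(\log(n)/2\beta)^{1/\alpha}\rceil,$$

so that $b_{p,n}^2\le4L^2/n$ by (4.5). If $\alpha=\alpha_0$, then $p/\nu$ is bounded. If $\alpha<\alpha_0$, then $2(p/n)\log(p/\nu)\sim\Psi_n(\alpha,\beta)$. Theorem 4.1 gives (iii).

For (ii), take $D=1/2$. Let $C_i$ be the constant of Theorem 4.1 for $\varepsilon=1/i$ and $\kappa=M=i$. Choose $i_n\to\infty$ so slowly that $C_{i_n}\le(\log\log n)^{1/2}$ for large $n$, and let $d_n^*$ be $\tilde d_{n,\nu}$ with $\varepsilon=1/i_n$. Each fixed class is eventually contained in $\mathcal P(i_n,i_n)$, so the same choice of $p$ gives an upper limit of at most 1. Taking $p=\nu$ at white noise gives (4.1). Part (i) then shows that the limit equals 1. □

## 5. Proof of Lemma 2.1

Abel summation gives $|g_p(x)|\le2\pi/(p|x|)$. When $p|x|\le1$, splitting the series at $\lceil1/|x|\rceil$ gives

$$-2\pi\le g_p(x)\le C+2\log(1/(p|x|)).$$

Hence $g_p\ge-2\pi$ everywhere, and $\|g_p^2e^{\theta(g_p)_+}\|_2\le Cp^{-1/2}$ for $0\le\theta\le1/8$. Since $\|g_p\|_2^2=4\pi\sum_{j\ge p}j^{-2}$, Taylor's formula yields

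$$\frac1{2\pi}\int(f_{\theta,p}-1)^2\le(1+C\theta)\Big(1+\frac1p\Big)\frac{2\theta^2}p. \tag{5.1}$$

Let $P_1$ and $P_0$ be the Gaussian laws of the sample with spectral densities $f_{\theta,p}$ and $1$. Denote the eigenvalues of the covariance matrix under $P_1$ by $2\pi(1+\lambda_i)$. Then $\lambda_i\ge-2\pi\theta$, and by Parseval's identity $\sum_i\lambda_i^2$ is at most $n$ times the left side of (5.1).

Under $P_1$, the log-likelihood ratio $\log(dP_1/dP_0)$ is distributed as

$$\tfrac12\sum_i\{\lambda_iG_i^2-\log(1+\lambda_i)\},$$

with $G_i$ independent standard Gaussian variables. Its variance is $\frac12\sum_i\lambda_i^2$, and its mean is at most $\frac14(1-2\pi\theta)^{-1}\sum_i\lambda_i^2$.

Put $y=\log(p/\nu)$, so that $n\theta^2/p=\gamma y$. For $\theta_0$ small and $A_0$ large, the mean is at most $(2+\gamma)y/4$ and the variance at most $2y$. Since $(2+\gamma)/4<1$, Chebyshev's inequality shows that the log-likelihood ratio exceeds $y$ with $P_1$-probability at most $C(\gamma)/y$. Consequently

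$$P_1(\hat d_n>\eta\theta)\le\frac p\nu P_0(\hat d_n>\eta\theta)+\frac{C(\gamma)}y\le\frac1{\gamma\eta^2y}+\frac{C(\gamma)}y.$$

This is at most $\eta$ if $A_0$ is large enough. On the complementary event the error is at least $(1-\eta)\theta$. □

## 6. Proofs of Lemma 3.1 and Proposition 3.1

Write $\Gamma_l(x)=\sin(lx/2)/(l\sin(x/2))$. Then $|\Gamma_l|\le1$, and

$$|\Gamma_l(x)|\le\pi/(l|x|)\le e^{-1}\qquad(10/l\le|x|\le\pi). \tag{6.1}$$

**Proof of Lemma 3.1.** Let $\eta=\varepsilon/4$. Choose a real, even, smooth, compactly supported function $\phi$ that vanishes on $[-1-\eta,1+\eta]$ and satisfies

$$2\int_0^\infty\frac{\phi(u)}u\,du=1,\qquad4\int_0^\infty\phi^2(u)\,du\le1+2\eta.$$

It is obtained by approximating $(1+\eta)(2|u|)^{-1}\mathbf 1\{|u|>1+\eta\}$, for which these two quantities equal $1$ and $1+\eta$. Let $\phi_1$ be even, smooth, compactly supported and equal to 1 on $[-2,2]$. Put

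$$K_0(x)=\frac1{2\pi}\sum_j\phi(j/p)e^{ijx},\qquad P(x)=\frac1{2\pi}\sum_j\phi_1(j/p)e^{ijx}.$$

By Poisson summation, both are bounded in modulus by $Cp(1+p|x|)^{-2}$. By convergence of Riemann sums, as $p\to\infty$,

$$\int K_0g\to1,\qquad\frac{4\pi}p\int K_0^2\to4\int_0^\infty\phi^2. \tag{6.2}$$

*Removing a neighbourhood of zero.* Let $I=[-a_*/p,a_*/p]$. For small $a_*$, the map $v\mapsto(P*v)\mathbf 1_I$ has norm at most $1/2$ on $L^\infty(I)$. So the equation

$$v-(P*v)\mathbf 1_I=K_0\mathbf 1_I$$

has an even solution supported in $I$, with $\|v\|_\infty\le Cp$. Put $K_1=K_0-v+P*v$. This function vanishes on $I$, and its Fourier coefficients vanish for $|j|\le(1+\eta)p$. Moreover,

$$|K_1(x)|\le Cp(1+p|x|)^{-2},\qquad\|K_1-K_0\|_2\le C\sqrt{a_*p},$$

with $C$ independent of $a_*$.

*Localization.* Put $k=\lceil\log n\rceil$, $l=1+\lfloor\eta p/k\rfloor$ and $W=\Gamma_l^{2k}$. This is a trigonometric polynomial of degree at most $\eta p$, with $0\le W\le1$. The inequality $1-\Gamma_l^2(x)\le(l-1)^2x^2/2$ gives $1-W(x)\le p^2x^2/k$, and hence also $1-W(x)\le p|x|/\sqrt k$.

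Let $K_2=K_1W$. Its Fourier coefficients vanish for $|j|\le p$, and

$$\|K_2-K_0\|_2\le C\sqrt p\,(\sqrt{a_*}+k^{-1/2}).$$

Only the Fourier coefficients of $g$ with $|j|>p$ contribute to $\int(K_2-K_0)g$. By the Cauchy–Schwarz inequality, this integral is at most $C(\sqrt{a_*}+k^{-1/2})$ in modulus.

Finally, let $K_3=K_2\mathbf 1\{|x|\le10/l\}$. By (6.1), $|K_3-K_2|\le n^{-2}|K_1|$. Hence $\|K_3-K_2\|_1\le Cn^{-2}$ and $|\int(K_3-K_2)g|\le C/n$.

Take $K=K_3/\int K_3g$ and $\Lambda=1+20/\eta$. In view of (6.2), all the assertions hold if $a_*$ is chosen small, and then $p_\varepsilon$ and $n_\varepsilon$ large. □

The stochastic part of Proposition 3.1 rests on the next lemma, proved in Section 7. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Hilbert–Schmidt norms on $\ell^2(\mathbb Z)$.

**Lemma 6.1.** *Let $Q=Q^+-Q^-$, where $Q^\pm$ are real symmetric positive semidefinite matrices indexed by $\mathbb Z$. Suppose that*

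$$\operatorname{tr}Q^\pm\le C_0,\qquad\sup_uQ^\pm(u,u)\le C_0/n,\qquad\|Q^\pm\|\le C_0\varrho,\qquad1/n\le\varrho\le C_0\log^{-15}(n).$$

*Let $s^2\ge\max(2\|Q\|_F^2,\varrho)$. For $n\ge n_0(C_0,\kappa)$, the form $S=\sum_{u\ne v}Q(u,v)Z_uZ_v$ can be written as $S'+S''$, where*

$$E(S'')^2\le C\varrho^{1/4}/n,\qquad E(S')^{2k}\le C(2ks^2/e)^k\quad(1\le k\le3\log n),$$

*and $C=C(C_0,\kappa)$.*

**Proof of Proposition 3.1.** Write $b=b_{p,n}$, $\rho=p/n$ and $\omega=10/r$. Then

$$\rho\le C\log^{-24}(n),\qquad p\omega\le10\rho^{1/3},\qquad q/n\le C\rho^{2/3}\log n\le C\log^{-15}(n). \tag{6.3}$$

Below, $x$ ranges over the support of $K$. Random fields indexed by $x$ are taken in jointly measurable versions.

*Step 1: removing the leakage.* By the Cauchy–Schwarz inequality, $|H|\le H(0)\le\sqrt q$. By (6.1), $|H(\lambda)|\le\sqrt q\,e^{-m}$ for $|\lambda|\ge\omega$. Let $H_0$ be the positive multiple of $H\mathbf 1_{[-\omega,\omega]}$ for which $\Omega=|H_0|^2/2\pi$ is a probability density. Then $\Omega$ is even and, for large $n$,

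$$\|H-H_0\|_\infty\le\sqrt q\,e^{-m},\qquad\|H_0\|_\infty^2\le2q.$$

The series $\sum_s h_sX_{t+s}e^{isx}$ is the linear filter of $Z$ with transfer function $A(\lambda)H(x+\lambda)$. Let $\gamma_x\in\ell^2(\mathbb Z)$ have transfer function $A(\lambda)H_0(x+\lambda)$, and put

$$\hat f_0(x)=\frac1{2\pi N}\sum_{t=1}^N\Big|\sum_u\gamma_x(t-u)Z_u\Big|^2,\qquad\bar f(x)=E\hat f_0(x)=\int f(x+y)\Omega(y)\,dy.$$

The triangle inequality gives $E(\hat f(x)^{1/2}-\hat f_0(x)^{1/2})^2\le Mqe^{-2m}$. The map $y\mapsto\log(y^2\vee n^{-2D-1})$ has Lipschitz constant $2n^{D+1/2}$. Replacing $\hat f$ by $\hat f_0$ in $\hat d_p$ therefore produces an error $R_0$ with $ER_0^2\le Cn^{-2}$.

*Step 2: the bias.* Let $T$ attain the minimum in (3.1), and put $\varphi=dg+T$. For $|y|\le\omega$ and large $n$, the distance of $x+y$ from $2\pi\mathbb Z$ lies between $a_*/2p$ and $\Lambda\log(n)/p$.

At such points $|\log f-\varphi|\le b$. The formula for $g$ and Bernstein's inequality for $T$ give $|\varphi'|\le Cp$ and $|\varphi''|\le Cp^2$. Because $\Omega$ is even, a second-order expansion yields

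$$|\log\bar f(x)-\varphi(x)|\le b+C(p\omega)^2.$$

By Lemma 3.1 and (6.3), for large $n$,

$$\Big|\int K\log\bar f-d\Big|\le Cb+C\rho^{2/3}\le Cb+\varepsilon\sigma. \tag{6.4}$$

Since $b\le\varepsilon$ and $p\omega\to0$, we also have, for large $n$,

$$f(x+y)\le e^{3\varepsilon}\bar f(x)\quad(|y|\le\omega),\qquad C^{-1}n^{-2D}\le\bar f(x)\le Cn^{2D}. \tag{6.5}$$

*Step 3: the quadratic forms.* Define Hermitian positive semidefinite matrices

$$\tilde Q_x(u,v)=\frac1{2\pi N\bar f(x)}\sum_{t=1}^N\gamma_x(t-u)\overline{\gamma_x(t-v)},\qquad Q_x=\operatorname{Re}\tilde Q_x.$$

As $\sum_j|\gamma_x(j)|^2=2\pi\bar f(x)$, we have $\operatorname{tr}Q_x=1$ and $Q_x(u,u)\le1/N$. Furthermore $\hat f_0(x)/\bar f(x)=1+U_x$, where $U_x=S_x+\Delta_x$ and

$$S_x=\sum_{u\ne v}Q_x(u,v)Z_uZ_v,\qquad\Delta_x=\sum_uQ_x(u,u)(Z_u^2-1).$$

Put $G_x(\lambda)=f(\lambda)|H_0(x+\lambda)|^2/\bar f(x)$. By (6.5) and the evenness of $f$,

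$$G_x(\lambda)\le2\pi e^{3\varepsilon}\Omega(x+\lambda).$$

Extend the sum over $t$ to $\mathbb Z$ and apply Parseval's identity. For real $z\in\ell^2$ with Fourier transform $\hat z$, this gives

$$z^{\mathsf T}Q_xz\le\frac1{2\pi N}\int G_x|\hat z|^2. \tag{6.6}$$

Next, $\operatorname{tr}(\tilde Q_x\tilde Q_{x'})$ is a positive multiple of $\sum_{t,t'}|\sum_u\gamma_x(t-u)\overline{\gamma_{x'}(t'-u)}|^2$. Extending the sum over $t'$ to $\mathbb Z$ gives, in the same way,

$$0\le\operatorname{tr}(\tilde Q_x\tilde Q_{x'})\le\frac1{2\pi N}\int G_xG_{x'}. \tag{6.7}$$

By (6.6), $\|Q_x\|\le Cq/n$, and so $\|Q_x\|_F^2\le Cq/n$. Lemma 6.1, with $\varrho=q/n$ and $s^2=Cq/n$, gives a decomposition $S_x=S_x'+S_x''$.

Now let $Q^\pm=\int K^\pm(x)Q_x\,dx$, where $K^\pm$ are the positive and negative parts of $K$. Their traces are at most $C$ and their diagonal entries at most $C/n$. By (6.6), $\|Q^\pm\|\le C\|K\|_\infty/n\le C\rho$. By (6.7), Young's inequality and Lemma 3.1(iii), the matrix $Q=Q^+-Q^-$ satisfies

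$$2\|Q\|_F^2\le\frac{4\pi e^{6\varepsilon}}N\|\Omega*|K|\|_2^2\le\frac{e^{6\varepsilon}(1+\varepsilon)p}N\le\sigma^2$$

for large $n$. Lemma 6.1, with $\varrho=\rho$ and $s=\sigma$, gives $\int K(x)S_x\,dx=\xi+\xi''$. Here $\xi$ satisfies (3.3), and $E(\xi'')^2\le C\rho^{1/4}/n$.

*Step 4: linearizing the logarithm.* Put $\eta_x=n^{-2D-1}/\bar f(x)$. By (6.5), $n^{-4D-2}\le\eta_x\le1/2$ for large $n$. We claim that

$$|\log\{(1+U_x)\vee\eta_x\}-U_x|\le2|\Delta_x|+C\log(n)\big\{(S_x')^2+|S_x''|+\mathbf 1\{\Delta_x<-1/6\}\big\}. \tag{6.8}$$

If $U_x\ge-1/2$, the left side is at most

$$\min(U_x^2,|U_x|)\le4(S_x')^2+2|S_x''+\Delta_x|.$$

If $-1\le U_x<-1/2$, it is at most $C\log n$, and one of $S_x',S_x'',\Delta_x$ is less than $-1/6$. This proves (6.8).

Define

$$V=3\int|K||\Delta_x|\,dx,\qquad R_1=C\log(n)\int|K|(S_x')^2\,dx,$$

$$R_2=C\log(n)\int|K|\big(|S_x''|+\mathbf 1\{\Delta_x<-1/6\}\big)dx.$$

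Steps 1–3 and (6.8) give (3.2), with

$$R=|R_0|+|\xi''|+(R_1-\varepsilon\sigma)_++R_2.$$

For $k=\lceil\log n\rceil$, Minkowski's inequality, Lemma 6.1 and (6.3) yield

$$(ER_1^k)^{1/k}\le C\log^2(n)\,q/n\le C\log^3(n)\rho^{2/3}\le C\sigma/\log n.$$

Hence $E(R_1-\varepsilon\sigma)_+^2\le(\varepsilon\sigma)^{2-k}ER_1^k\le n^{-2}$ for large $n$.

The inequality $e^{-y}\le1-y+y^2/2$, for $y\ge0$, gives $Ee^{-t\Delta_x}\le\exp(\kappa t^2/2N)$ for $t>0$. Thus $P(\Delta_x<-1/6)\le\exp(-N/72\kappa)$, and

$$ER_2^2\le C\log^2(n)\{(q/n)^{1/4}/n+e^{-N/72\kappa}\}\le Cn^{-1}\log^{-7/4}(n).$$

This proves the bound on $R$ in (3.4).

*Step 5: the diagonal term.* The weights $c_u=Q_x(u,u)$ sum to 1 and are at most $1/N$. So $E\Delta_x^2\le\kappa/N$, and $EV^2\le C/n$.

For (3.5), split each $Z_u^2-1$ according to whether its modulus is at most $nt$, and centre both parts. This gives $\Delta_x=\Delta_x'+\Delta_x''$, where

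$$E(\Delta_x')^4\le Cn^{-2}+Cn^{-3}E[\zeta^4;|\zeta|\le nt],\qquad E|\Delta_x''|\le2E[|\zeta|;|\zeta|>nt].$$

Apply Markov's inequality of order four to $\int|K||\Delta_x'|\,dx$, and of order one to $\int|K||\Delta_x''|\,dx$. We get

$$t^2P(V>t)\le C\big\{(nt)^{-2}+n^{-3}t^{-2}E[\zeta^4;|\zeta|\le nt]+tE[|\zeta|;|\zeta|>nt]\big\},$$

which is (3.5). □

## 7. Proof of Lemma 6.1

We truncate the innovations and then compare moments with the Gaussian case by Lindeberg's replacement method. For the use of this method with multilinear forms, see Rotar' (1979) and Mossel *et al.* (2010).

Put $B^2=n\varrho^{3/4}\ge n^{1/4}$ and

$$Z_u'=Z_u\mathbf 1\{|Z_u|\le B\}-E[Z_u;|Z_u|\le B].$$

Let $S'=\sum_{u\ne v}Q(u,v)Z_u'Z_v'$ and $S''=S-S'$. The terms of $S''$ belonging to different unordered pairs are orthogonal. Also $E(Z_u-Z_u')^2\le\kappa/B^2$, and $\|Q^\pm\|_F^2\le\|Q^\pm\|\operatorname{tr}Q^\pm\le C\varrho$. Hence

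$$E(S'')^2\le C\varrho/B^2=C\varrho^{1/4}/n.$$

To bound the moments of $S'$, we may restrict $Q$ to a finite set of indices. The hypotheses are preserved, and the general case follows by $L^2$ convergence and Fatou's lemma. In this section $\|\cdot\|_{2k}$ is the $L^{2k}$ norm of a random variable.

*The Gaussian form.* Let $G_u$ be independent centred Gaussian variables, independent of $Z$, with variance $E(Z_0')^2\le1$. The form $S_G=\sum_{u\ne v}Q(u,v)G_uG_v$ is distributed as $\sum_i\mu_i(\chi_i^2-1)$. Here the $\chi_i^2$ are independent chi-square variables with one degree of freedom, $2\sum_i\mu_i^2\le s^2$, and $\max_i|\mu_i|\le C\varrho$.

Take $t=\sqrt{2k}/s$. Since $s^2\ge\varrho$ and $k^3\varrho\to0$, for large $n$ we have

$$\log Ee^{\pm tS_G}\le\frac{t^2s^2/2}{1-Ct\varrho}\le\frac k{1-C\sqrt{k\varrho}}\le k+1.$$

The inequality $y^{2k}\le(2k/et)^{2k}e^{t|y|}$ then gives

$$ES_G^{2k}\le2e\,(2ks^2/e)^k. \tag{7.1}$$

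*Replacement.* Call a *hybrid* any form $\sum_{u\ne v}Q(u,v)Y_uY_v$ in which each $Y_u$ is either $Z_u'$ or $G_u$. Let $\mathcal M$ be the maximum of $s/2$ and the $L^{2k}$ norms of all hybrids. For either choice of $Y_u$ and for large $n$, since $2k\le B^2$,

$$E|Y_u|^i\le C(2B)^{i-3}\qquad(3\le i\le2k). \tag{7.2}$$

Fix $u$ and write a hybrid as $F+Y_uF_u$, where $F_u=2\sum_{v\ne u}Q(u,v)Y_v$ and the pair $(F,F_u)$ is independent of $Y_u$. By Jensen's inequality, $\|F\|_{2k}\le\mathcal M$.

Put $c_u=Q^+(u,u)+Q^-(u,u)$. Positive semidefiniteness gives

$$\sum_vQ(u,v)^2\le C\varrho c_u,\qquad\max_v|Q(u,v)|\le C\sqrt{c_u/n}.$$

We apply the moment form of Bernstein's inequality to the bounded summands of $F_u$, and the Gaussian moment formula to the others. This yields

$$\|F_u\|_{2k}\le C\sqrt{c_u}\big(\sqrt{k\varrho}+kB/\sqrt n\big)\le Ck\sqrt{c_u}\,\varrho^{3/8}.$$

Since $\mathcal M\ge\sqrt\varrho/2$, it follows that

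$$2k\|F_u\|_{2k}/\mathcal M\le x_u:=Ck^2\sqrt{c_u}\,\varrho^{-1/8}.$$

From $c_u\le C/n$, $\sum_uc_u\le C$ and $\varrho\ge1/n$, we obtain for large $n$

$$2Bx_u\le Ck^2\varrho^{1/4}\le1,\qquad\sum_ux_u^3\le Ck^6\varrho^{-3/8}n^{-1/2}\le Ck^6n^{-1/8}.$$

The variables $Z_u'$ and $G_u$ have the same first two moments. By the binomial formula, Hölder's inequality and (7.2), exchanging them changes $E(F+Y_uF_u)^{2k}$ by at most

$$C\mathcal M^{2k}\sum_{i=3}^{2k}\frac{x_u^i(2B)^{i-3}}{i!}\le C\mathcal M^{2k}x_u^3.$$

Any hybrid is reached from $S_G$ by at most one exchange at each index. For large $n$, its moment of order $2k$ is therefore at most $ES_G^{2k}+\mathcal M^{2k}/2$. Hence

$$\mathcal M^{2k}\le\max\{(s/2)^{2k},\ 2ES_G^{2k}\}.$$

Since $S'$ is a hybrid, (7.1) completes the proof. □
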